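\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\pred}{\widehat y}
\newcommand{\eps}{\varepsilon}
\newcommand{\hard}{\mathrm{hard}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}

\title{Optimal Online Prediction of Linear Dynamical Systems\\ with Few Unstable Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicting an unknown linear dynamical system (LDS) is a first step towards controlling it. Ran-Milo, Assos and Hazan showed that a noiseless LDS of \emph{instability complexity} $k$ and arbitrary hidden dimension can be predicted over $T$ rounds with cumulative squared loss $O(k^2\log^3k\,\log^3T)$, provided its outputs stay bounded. We determine the optimal rate. We give an efficient algorithm with cumulative loss $O(k\log k)$ for every horizon, and we prove that every learner, even a randomized one, suffers $\Omega(k\log k)$. The algorithm learns $O((k+\log T)\log k)$ parameters, and a second lower bound shows that this count is optimal for filter-based predictors with coefficients of size $\mathrm{poly}(2^k,T)$. Finally, we remove the assumption of bounded outputs. On any bounded input sequence, even one that makes the outputs grow exponentially, the error exceeds one in only $O(k\log k)$ rounds, and the cumulative loss is $e^{O(k)}$. An exponent linear in $k$ is necessary.
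\end{abstract}

\section{Introduction}

Many systems that one would like to control have a large state space but only a few troublesome modes. \citet{ranmilo} captured this structure through the \emph{instability complexity} $k$, which counts the modes that are non-semisimple, or are neither real and stable nor rapidly decaying. By combining spectral, finite-memory and autoregressive features, they obtained an online predictor with cumulative loss $O(k^2\log^3k\,\log^3T)$ and $O(k\,\mathrm{polylog}(T,k))$ parameters, whatever the hidden dimension.

Their theorem leaves three questions open. The loss bound is quadratic in $k$, grows with $T$, and has no matching lower bound. The parameter count is separated from their lower bound of $k$ filters by logarithmic factors. And the inputs must keep the outputs bounded, which excludes resonance as well as exploding trajectories. They list the optimal logarithmic factors, and the growing outputs of marginally stable systems, as future work.

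We answer all three questions (Table~\ref{tab:rates}). Our algorithm runs a few sliding-window least-squares learners on raw input and output lags. Each learner forgets a sample unless it lies shortly before one of that learner's mistakes. This rule bounds the number of mistakes by a constant times the number of features, even when the features grow exponentially. Combining learners of increasing accuracy then removes the horizon from the loss.

\begin{table}[H]
\centering\small
\caption{Rates with system norms and input and output dimensions held fixed. For \citet{ranmilo} we list the finer bounds in their proof. Section~\ref{sec:lower} gives the scope of the lower bounds.}
\label{tab:rates}
\begin{tabular}{lccc}
\toprule
& \citet{ranmilo} & This paper & Lower bound (this paper)\\
\midrule
Loss, bounded outputs & $(k\log k+\log T)^2\log(kT)$ & $k\log k$ & $k\log k$\\
Loss, arbitrary outputs & none & $e^{O(k)}$ & $e^{\Omega(k)}$\\
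Learned parameters & $(k\log k+\log T)\log(kT)$ & $(k+\log T)\log k$ & $(k+\log T)\log k$\\
Stored real numbers & at least $T$ & $(k+\log T)^2\log^2k$ & \\
\bottomrule
\end{tabular}
\end{table}

The optimal loss is superlinear in $k$, although the hard modes have only $O(k)$ degrees of freedom. The reason is an interaction between modes. Exploding modes can amplify a perturbation of size $e^{-k}$ to constant size along a bounded trajectory, and the rapidly decaying modes take about $k\log k$ rounds to fall below that size.

\section{Related Work}

\textbf{Dimension-free prediction.}
Spectral filtering \citep{hazan17} predicts symmetric systems with no dependence on the hidden dimension. \citet{usp} showed that a monic polynomial which is small on the spectrum yields a short autoregressive model. Learning such a model with the Vovk--Azoury--Warmuth forecaster, \citet{second} obtain loss $O(\log^2T)$ for real spectra, and $O(\delta^{-4}\log^2T)$ for spectra that avoid a wedge of angle $\delta$. They assume diagonalizable dynamics, spectral radius at most one, and bounded outputs. Our approximation step applies their idea with a different polynomial. Already for diagonalizable systems with spectrum in $(-1,1)$, where $k=1$, our theorem reduces their $O(\log^2T)$ to $O(1)$.

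\textbf{Growing trajectories.}
\citet{ghai} and \citet{tsiamis} analyze least squares on noisy, marginally stable systems. We borrow from these works the observation that, by Cayley--Hamilton, a growing regressor is close to a fixed combination of its predecessors. \citet{pai} use powers of the lag-two difference to cancel real marginal modes under adversarial noise, and the same filter appears in our comparator. These results allow noise, but they depend on the hidden dimension and exclude exploding modes.

\textbf{Learning from selected samples.}
Our determinant argument is related to the bound on the eluder dimension of linear classes \citep{russo}, and to regression on selected samples under misspecification \citep{zhang}. The way we combine accuracies is in the spirit of \citet{lepski}.

\section{Problem Setup}\label{sec:setup}

\paragraph{Linear dynamical system.}
We use the model of \citet{ranmilo}:
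\[
x_t=Ax_{t-1}+Bu_t,\qquad y_t=Cx_t,\qquad x_0=0,
\]
with $u_t\in\R^m$, $y_t\in\R^p$ and $\|u_t\|\le K$. In round $t$ the learner sees $u_t$, predicts $\pred_t$, and then sees $y_t$. Its cumulative loss is $\sum_t\|\pred_t-y_t\|^2$. We call a trajectory \emph{$B_y$-controlled} if $\|y_t\|\le B_y$ for all $t$. We take $B_y\in[1,\infty]$, so that $B_y=\infty$ imposes no condition.

Unmarked norms are Euclidean or operator norms. Sequences vanish for $t\le0$ and are identified with power series, as in $u(z)=\sum_tu_tz^{t-1}$. Thus $y=Gu$, where $G(z)=\sum_{j\ge0}CA^jBz^j$. For a series $F$ with coefficients $F_j$ we write $\|F\|_1=\sum_j\|F_j\|$.

\paragraph{Instability complexity.}
The following definition is due to \citet{ranmilo}.

\begin{definition}
The \emph{instability complexity} is the least $k\ge1$ for which $A$ has at most $k$ \emph{hard} eigenvalues, with algebraic multiplicity. Here $\lambda$ is hard if it is non-semisimple, or if $\lambda\notin(-1,1)$ and $|\lambda|>1-1/\log(k+2)$.
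\end{definition}

Put $\tau=\log(k+2)>1$ and $r=1-1/\tau$. In asymptotic statements, $\log k$ stands for $\tau$. Let $(A_\hard,B_\hard,C_\hard)$ be the subsystem on the generalized eigenspaces of the hard eigenvalues. Then
\begin{equation}\label{eq:split}
G(z)=\frac{\nu(z)}{\chi(z)}+\sum_i\frac{W_i}{1-\lambda_iz},\qquad \lambda_i\in(-1,1)\ \text{ or }\ |\lambda_i|\le r,
\end{equation}
where $\chi(z)=\det(I-zA_\hard)$ has degree at most $k$, and $\nu(z)=C_\hard\operatorname{adj}(I-zA_\hard)B_\hard$ has degree less than $k$.

\paragraph{Size of the system.}
Let $M=\sum_i\|W_i\|$ and define
\[
\Gamma=8\tau(1+K)\bigl(\|\nu\|_1+(1+M)\|\chi\|_1\bigr),\qquad S=k+\log\bigl((m+p)\Gamma\bigr).
\]
The formal results are stated in terms of $S$, with absolute constants. In informal statements we follow \citet{ranmilo} and hold $m,p,K$, any finite $B_y$, and the system norms fixed. The norms involved are $M$ and those of $A_\hard,B_\hard,C_\hard$.\footnote{In their notation, Cauchy--Schwarz gives $M\le\|C_{\rm st}\|_F\|B_{\rm st}\|_F+\sqrt{mp}\,C_{{\rm fast},0}$. If only the entries of the hard subsystem are bounded, as in their appendix on unknown parameters, then $S=O(k\log k)$ and our loss bound reads $O(k\log^2k)$.} Then $S=O(k)$, because
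\[
\|\chi\|_1\le(1+\|A_\hard\|)^k,\qquad \|\nu\|_1\le k\|B_\hard\|\|C_\hard\|(1+\|A_\hard\|)^{k-1}.
\]
The second inequality is Cauchy's estimate on the unit circle.

\section{Algorithm and Main Result}

\subsection{Predictor Class}

We use linear functions $\Theta\phi_t$ of a window of length $n$,
\begin{equation}\label{eq:phi}
\phi_t=(y_{t-1},\dots,y_{t-n},u_t,\dots,u_{t-n}).
\end{equation}

\begin{proposition}[Informal; see Proposition~\ref{prop:approx}]\label{prop:approx-inf}
For every $\eps\in(0,1]$, a window of length $O((k+\log(1/\eps))\log k)$ admits a predictor with coefficients of size $\mathrm{poly}(2^k,1/\eps)$ and error at most $\eps$ in every round. The outputs need not be bounded.
\end{proposition}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:approx})]
Filter the outputs by $(1-z^2)^h\chi(z)$. The factor $\chi$ cancels the hard modes. Beyond lag $k+5\tau h$, the response of every other mode carries a factor $|\lambda|^{3\tau h}|1-\lambda^2|^h$. This is exponentially small in $h$, both on $(-1,1)$ and on the disk of radius $r$.
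\end{proof}

\subsection{The Multilevel Algorithm}

For each power of two $\ell$ we define a learner called \emph{level $\ell$}. Set
\[
n_\ell=21\lceil\tau\rceil\ell,\qquad D_\ell=(m+p)(n_\ell+1).
\]
Level $\ell$ uses the features \eqref{eq:phi} with $n=n_\ell$. A round is a \emph{mistake} of the level if its prediction $\pred_t^{\,\ell}$ satisfies $\|\pred_t^{\,\ell}-y_t\|>2^{-\ell}$. In round $t$ it trains on the set of rounds
\[
\cI_t=[t-n,t-1]\ \cup\bigcup_{\text{its mistakes }t'<t}[t'-n,t']
\]
and predicts
\begin{equation}\label{eq:ridge}
\pred_t^{\,\ell}=\Theta_t\phi_t,\qquad
\Theta_t=\operatorname*{argmin}_\Theta\Bigl\{2^{-22\ell}\|\Theta\|_F^2+\sum_{s\in\cI_t}\|y_s-\Theta\phi_s\|^2\Bigr\}.
\end{equation}
Let $\ell_0$ be the least power of two with $\ell_0\ge k$ and $2^{\ell_0}\ge3D_{\ell_0}$. The \emph{top} level is the one started most recently.

\begin{algorithm}[H]
\caption{Multilevel least squares with selective forgetting}\label{alg:main}
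\begin{algorithmic}[1]
\State \textbf{Input:} $k$ and $B_y\in[1,\infty]$. Start level $\ell_0$.
\For{$t=1,2,\dots$}
\State Receive $u_t$ and compute $\pred_t^{\,\ell}$ by \eqref{eq:ridge} for every active level $\ell$.
\State Initialize $\pred_t$ to the prediction of the top level.
\For{each other active level $\ell$, in decreasing order}
\State Project $\pred_t$ onto the closed ball of radius $2^{-\ell}$ around $\pred_t^{\,\ell}$.
\EndFor
\State Project $\pred_t$ onto the ball of radius $B_y$ around $0$. Output $\pred_t$ and receive $y_t$.
\State Permanently retire every level $\ell$ that has now made $5D_\ell$ mistakes.
\State If the top level $\ell$ has retired or has run for $2^{\ell+1}$ rounds, start level $2\ell$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]\label{thm:inf}
On every LDS of instability complexity $k$ and every bounded input sequence, Algorithm~\ref{alg:main} satisfies
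\[
\sum_{t=1}^\infty\|\pred_t-y_t\|^2\le
\begin{cases}
O(k\log k)&\text{if the outputs are bounded by }B_y<\infty,\\
e^{O(k)}&\text{for arbitrary outputs, with }B_y=\infty.
\end{cases}
\]
In both cases, and for all $\eps\in(0,1]$ at once, the error exceeds $\max\{\eps,4/t\}$ in only $O((k+\log(1/\eps))\log k)$ rounds $t$. Up to time $T$ the algorithm learns $O((k+\log T)\log k)$ parameters. Its storage and amortized time per round are quadratic in this number.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendices~\ref{app:level} and~\ref{app:main})]
The data vectors $(y_t,\phi_t)$ may explode, but they become bounded after filtering by $(1-z^2)\chi(z)$. The learner does not know this filter. However, it retains a whole block before each mistake, so its residual is small on the filtered vector of every past mistake. At a new mistake the residual on the filtered vector is large. Once $2^\ell\ge\Gamma$, each mistake therefore multiplies a Gram determinant by $2^{5\ell}$, while its total growth is at most $2^{23\ell D_\ell}$. Such a level never retires. The projections ensure that a mistake of a finer level costs little whenever the coarser levels are right, and these costs are summable.
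\end{proof}

\subsubsection{Extensions}

\textbf{No prior knowledge.}
Algorithm~\ref{alg:main} uses neither the horizon nor bounds on the inputs or the system. On bounded trajectories it can also do without $k$ and $B_y$, and the loss remains $O(k\log k)$ (Theorem~\ref{thm:unknown}). The corresponding bound of \citet{ranmilo} is $O(k^2\log^3k\,\log^4T)$, and it requires known input, output and system bounds.

\section{Lower Bounds}\label{sec:lower}

The lower bounds hold for well-conditioned systems. For $\Lambda\ge2$, let $\cC_k(\Lambda)$ be the class of real observable systems with $m=p=1$, instability complexity $k$, a normal matrix $A$, and $\|A\|,\|B\|,\|C\|\le2\Lambda$. We take $K=1$, so $S=O(k\log\Lambda)$ on this class. Call an input sequence \emph{admissible} for a system if $|u_t|\le1$ and $|y_t|\le1$ for all $t$.

\subsection{Loss lower bound}

\begin{theorem}\label{thm:loss-lb}
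There is an absolute constant $k_0$ such that the following hold for all $k\ge k_0$, all $\Lambda\ge2$, and every possibly randomized learner.
\begin{enumerate}
\item[(i)] For every $\eps\in(0,1]$ and integer $t_0\ge0$, there are a system in $\cC_k(\Lambda)$ and an admissible input for which the expected number of rounds $t>t_0$ with $|\pred_t-y_t|\ge\eps$ is at least
\[
\tfrac1{100}\,\bigl(k\log\Lambda+\log(1/\eps)\bigr)\log(k+2).
\]
\item[(ii)] For some system in $\cC_k(\Lambda)$ and some input with $|u_t|\le1$, the expected cumulative loss is at least $\Lambda^{2(k-1)}$.
\end{enumerate}
\end{theorem}

Taking $\eps=1$ and comparing with Theorem~\ref{thm:main}, the minimax cumulative loss over $\cC_k(\Lambda)$ is $\Theta(k\log k\,\log\Lambda)$ for admissible inputs. It is $\Lambda^{\Theta(k)}$ for arbitrary bounded inputs. Taking $t_0$ large shows that our count of inaccurate rounds also has the optimal order at every accuracy.

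\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:loss-lb})]
For (i), we choose the trajectory first and the system afterwards. The first input is $\Lambda^{-k}$, and the following inputs are $u_t=-y_{t-1}$, so they reveal nothing new. The outputs contain a long block of independent signs. The ratio $y(z)/u(z)$ has exactly $k$ poles in the disk of radius $r$, and these become the exploding modes. What remains is so small that modes of modulus $r$ can reproduce it throughout the block.
\end{proof}

\subsection{Filter-count lower bound}

We use the general filter class of \citet{ranmilo}. Fix $q$ filters of $\ell_1$ norm at most one. Each acts either causally on the inputs or strictly causally on the outputs. A \emph{predictor of mass $R$} is a linear combination of the $q$ filtered sequences whose coefficient vector has $\ell_1$ norm at most $R$.

\begin{theorem}\label{thm:filter-lb}
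For every $\kappa\ge1$ there is $k_\kappa$ such that the following holds for $k\ge k_\kappa$ and $T\ge k^2$. Fix any $q$ filters. Suppose that each system in $\cC_k(2)$ has a predictor of mass $(e^kT)^\kappa$ whose cumulative loss over $T$ rounds is at most $\sqrt T$ on every admissible input. Then, for an absolute constant $c_0>0$,
\[
q\ge c_0\,\kappa^{-2}(k+\log T)\log(k+2).
\]
\end{theorem}

Proposition~\ref{prop:approx-inf} with $\eps=T^{-1/2}$ meets the hypothesis with an absolute $\kappa$ and $O((k+\log T)\log k)$ delay filters, so the bound is tight.

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:filter-lb})]
To handle $k$ exploding modes, the output filter of the predictor must be exponentially large on a constant fraction of a circle. It then amplifies the rapidly decaying modes. As a result, the $q$ coefficients must encode $\Omega((k+\log T)\log k)$ numbers to $\Omega(k+\log T)$ bits each.
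\end{proof}

\section{Limitations and Future Work}

Like the theorem they improve, our results concern noiseless systems. We count exact operations on real numbers and do not analyze rounding. The constants are not optimized, and the lower bounds are asymptotic in $k$. The filter bound requires bounded coefficients that depend on the system but not on the input. We have not determined the optimal dependence on $m$ and $p$, and we do not construct a stabilizing controller.

\section{Conclusion}

The minimax loss for predicting bounded trajectories of instability complexity $k$ is $\Theta(k\log k)$, with no dependence on the horizon. It is attained by least squares on a window of optimal length. The same algorithm makes only $O(k\log k)$ large errors when the trajectory explodes, so accurate prediction is available before a system has been stabilized.

\appendix

\section{Approximation by a short window}\label{app:approx}

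\begin{proposition}\label{prop:approx}
Let $c(z)=(1-z^2)\chi(z)$. Then
\begin{equation}\label{eq:c}
(1+K)\bigl(\|c\|_1+\|cG\|_1\bigr)\le\Gamma.
\end{equation}
For all integers $h\ge1$ and $n\ge k+5\tau h$ there is a matrix $\Theta^\star$, independent of the inputs, such that $\|y_t-\Theta^\star\phi_t\|\le4^{-h}\Gamma$ for all $t$. The norms of its lag blocks sum to at most $2^{h-1}\Gamma$. In particular, $\|\Theta^\star\|\le2^{h-1}\Gamma$.
\end{proposition}

\begin{proof}
Every $\lambda=\lambda_i$ in \eqref{eq:split} satisfies $|1-\lambda^2|/(1-|\lambda|)\le2\tau$. Hence
\[
\Bigl\|\frac{1-z^2}{1-\lambda z}\Bigr\|_1=1+|\lambda|+\frac{|1-\lambda^2|}{1-|\lambda|}\le4\tau.
\]
It follows that $\|cG\|_1\le2\|\nu\|_1+4\tau M\|\chi\|_1$. Together with $\|c\|_1\le2\|\chi\|_1$, this gives \eqref{eq:c}.

Let $a=(1-z^2)^h\chi$. Its constant term is $1$ and its degree is at most $k+2h\le n$. Define
\[
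\Theta^\star\phi_t=-\sum_{j=1}^na_jy_{t-j}+\sum_{j=0}^n(aG)_ju_{t-j}.
\]
The block norms sum to at most $\|a\|_1+\|aG\|_1\le2^{h-1}\Gamma$. Since $ay=(aG)u$, the error in any round is at most $K\sum_{j>n}\|(aG)_j\|$. The polynomial $(1-z^2)^h\nu$ has degree less than $n$, so for $j>n$,
\[
(aG)_j=\sum_iW_i\,\lambda_i^{\,j-k-2h}(\lambda_i^2-1)^h\sum_{l=0}^k\chi_l\lambda_i^{k-l}.
\]
As $n-k-2h\ge3\tau h$, we obtain
\[
\sum_{j>n}\|(aG)_j\|\le M\|\chi\|_1\max_i\frac{|\lambda_i|^{3\tau h}|1-\lambda_i^2|^h}{1-|\lambda_i|}.
\]
For $\lambda_i\in(-1,1)$ the fraction is at most $2(\lambda_i^2(1-\lambda_i^2))^{h-1}\le8\cdot4^{-h}$. For $|\lambda_i|\le r$ it is at most $\tau e^{-3h}2^h\le\tau4^{-h}$. The error is therefore at most $8\tau KM\|\chi\|_14^{-h}\le4^{-h}\Gamma$.
\end{proof}

\section{Analysis of one level}\label{app:level}

The window lengths satisfy
\begin{equation}\label{eq:schedule}
n_\ell\ge21,\qquad 2n_\ell\le n_{2\ell}\le4n_\ell.
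\end{equation}
Thus $\frac32D_\ell\le D_{2\ell}\le4D_\ell$. By induction from $\ell_0$, every level satisfies
\begin{equation}\label{eq:D}
2^\ell\ge3D_\ell\ge132,\qquad \sum_{\text{levels }\ell'\le\ell}D_{\ell'}\le3D_\ell.
\end{equation}

\begin{lemma}\label{lem:level}
The following hold without any bound on the outputs.
\begin{enumerate}
\item[(a)] If $n_\ell\ge k+2$, then $\|\pred_t^{\,\ell}-y_t\|\le2^{13\ell+1}\Gamma^2$ whenever level $\ell$ is active.
\item[(b)] If $n_\ell\ge k+20\tau\ell$ and $2^\ell\ge\Gamma$, then level $\ell$ never retires.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Q=2^\ell$, $n=n_\ell$, $D=D_\ell$ and $\psi_s=(y_s,\phi_s)\in\R^D$. Fix a round $t$ in which the level is active. It has made fewer than $5D$ earlier mistakes, so $|\cI_t|\le5D(n+1)\le Q^2/2$ by \eqref{eq:D}.

Let $e_t=\|y_t-\Theta_t\phi_t\|$, and choose a unit vector $v$ with $v^\top(y_t-\Theta_t\phi_t)=e_t$. Put $w_t=(v,-\Theta_t^\top v)$, so that $\langle w_t,\psi_t\rangle=e_t$. Ridge regression is linear in the labels, so $\Theta_t^\top v$ is the ridge solution for the labels $v^\top y_s$. In other words, $w_t$ minimizes
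\[
Q^{-22}\|w\|^2+\sum_{s\in\cI_t}\langle w,\psi_s\rangle^2
\]
over all $w\in\R^D$ with first block $v$. Let $J_t$ be the minimum value.

\paragraph{Filtered data.}
With $c$ as in Proposition~\ref{prop:approx}, define $b_s=\sum_{i=0}^{k+2}c_i\psi_{s-i}$. This vector lists $n+1$ consecutive values of each of the sequences $cy=(cG)u$ and $cu$. By \eqref{eq:c},
\begin{equation}\label{eq:b}
\|b_s\|\le\sqrt{n+1}\,\Gamma\le Q\Gamma.
\end{equation}
Since $n\ge k+2$, the set $\cI_t$ contains $[t-k-2,t-1]$. It also contains $[t'-k-2,t']$ for every earlier mistake $t'$. The constant term of $c$ is $1$ and $\|c\|_1\le\Gamma$, so
\begin{equation}\label{eq:key}
|\langle w_t,b_t\rangle-e_t|\le\Gamma\sqrt{J_t},\qquad
|\langle w_t,b_{t'}\rangle|\le\Gamma\sqrt{J_t}\quad\text{for every mistake }t'<t.
\end{equation}

\paragraph{Part (a).}
Consider $w=(v,c_1v,\dots,c_{k+2}v,0,\dots,0)$. By \eqref{eq:c}, it has $\|w\|\le\Gamma$ and $|\langle w,\psi_s\rangle|\le\Gamma$ for all $s$. Hence $J_t\le Q^2\Gamma^2$ and $\|w_t\|\le Q^{12}\Gamma$. Now \eqref{eq:b} and \eqref{eq:key} give $e_t\le Q^{13}\Gamma^2+Q\Gamma^2\le2Q^{13}\Gamma^2$.

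\paragraph{Part (b).}
Apply Proposition~\ref{prop:approx} with $h=4\ell$. As $\Gamma\le Q$, the matrix $\Theta^\star$ has norm at most $Q^5/2$ and error at most $Q^{-7}$. Comparing with $w=(v,-\Theta^{\star\top}v)$ gives
\[
J_t\le Q^{-22}(1+Q^{10}/4)+\tfrac12Q^2Q^{-14}\le Q^{-12}.
\]
Thus $\|w_t\|\le Q^5$, and the right-hand sides in \eqref{eq:key} are at most $Q^{-5}$.

Suppose that the level makes mistakes in rounds $t_1<\dots<t_{5D}$. Set $V_i=Q^{-18}I+\sum_{j\le i}b_{t_j}b_{t_j}^\top$. By \eqref{eq:key},
\[
w_{t_i}^\top V_{i-1}w_{t_i}\le Q^{-8}+5DQ^{-10}\le2Q^{-8},\qquad
\langle w_{t_i},b_{t_i}\rangle\ge Q^{-1}-Q^{-5}\ge\frac1{2Q}.
\]
Cauchy--Schwarz gives $b_{t_i}^\top V_{i-1}^{-1}b_{t_i}\ge Q^6/8\ge Q^5$. By the matrix determinant lemma, $\det V_i\ge Q^5\det V_{i-1}$. On the other hand, $\|b_s\|\le Q^2$ by \eqref{eq:b}. The AM--GM inequality for the eigenvalues of $V_{5D}$ then yields
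\[
Q^{25D}\le\frac{\det V_{5D}}{\det V_0}\le\Bigl(1+\frac{5D\,Q^4}{D\,Q^{-18}}\Bigr)^D=(1+5Q^{22})^D\le Q^{23D},
\]
a contradiction.
\end{proof}

\section{Formal version of Theorem~\ref{thm:inf} and its proof}\label{app:main}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:main} on a $B_y$-controlled trajectory of an LDS of instability complexity $k$, where $B_y\in[1,\infty]$. The following hold with absolute implied constants.
\begin{enumerate}
\item[(i)] $\displaystyle\sum_{t=1}^\infty\|\pred_t-y_t\|^2\le\min\bigl\{O\bigl((m+p)B_y^2\,\tau S\bigr),\ e^{O(S)}\bigr\}$.
\item[(ii)] For every $\eps\in(0,1]$, at most $O((m+p)\tau(S+\log(1/\eps)))$ rounds $t$ have $\|\pred_t-y_t\|>\max\{\eps,4/t\}$.
\item[(iii)] Let $\bar D=(m+p)\tau(S+\log T)$. Up to time $T$, the algorithm learns $O(p\bar D)$ parameters, stores $O(\bar D^2)$ real numbers, and uses $O(\bar D^2)$ amortized arithmetic operations per round.
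\end{enumerate}
\end{theorem}

\begin{proof}
Every level has $\ell\ge k$, and hence $n_\ell\ge k+20\tau\ell$. Let $\ell_*$ be the least power of two with $\ell_*\ge\ell_0$ and $2^{\ell_*}\ge\Gamma$. By Lemma~\ref{lem:level}(b), no level $\ell\ge\ell_*$ retires. For $\ell\ge k$ we have $D_\ell=O((m+p)\ell^2)$, so $\ell_0=O(k+\log(m+p))$. Therefore
\[
\ell_*=O(S),\qquad D_{\ell_*}=O((m+p)\tau S).
\]

\paragraph{Three kinds of rounds.}
Let $f(t)$ be the smallest active level that makes a mistake in round $t$, with $f(t)=\infty$ if there is none. The ball of each active level below $f(t)$ contains $y_t$, and so does the final ball of radius $B_y$. Projection onto a ball containing $y_t$ cannot increase the distance to $y_t$. Also, by the retirement rule, each finite value $f(t)=\ell$ occurs at most $5D_\ell$ times.

\emph{Case 1: $f(t)=\infty$.} Let $\ell$ be the top level, which is always active. The error is at most $2^{-\ell}$. Each level $\ell'$ is on top for at most $2^{\ell'+1}$ rounds, so $t\le2^{\ell+2}$. Thus the error is at most $4/t$, and these rounds contribute $O(1)$ to the loss.

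\emph{Case 2: $2\ell_*\le f(t)=\ell<\infty$.} Level $\ell/2$ has been started and never retires, so it is active. Its ball contains $y_t$, as do all the balls used after it. The error is therefore at most $2\cdot2^{-\ell/2}$. By \eqref{eq:D}, $D_\ell\le4D_{\ell/2}\le\frac432^{\ell/2}$. These rounds contribute at most
\[
\sum_\ell5D_\ell\cdot4\cdot2^{-\ell}\le\frac{80}3\sum_\ell2^{-\ell/2}=O(1).
\]

\emph{Case 3: $f(t)\le\ell_*$.} By \eqref{eq:D} there are at most $15D_{\ell_*}$ such rounds. In each of them the error is at most $2B_y$. Moreover, before the final projection, $\pred_t$ lies within distance $1$ of the prediction of the smallest active level, and that level is at most $\ell_*$. By Lemma~\ref{lem:level}(a), the error is also at most $1+2^{13\ell_*+1}\Gamma^2=e^{O(S)}$.

Adding the three contributions proves (i).

\paragraph{Counting inaccurate rounds.}
Let $\ell_\eps$ be the least power of two with $\ell_\eps\ge\ell_*$ and $2\cdot2^{-\ell_\eps}\le\eps$. By Cases 1 and 2, an error above $\max\{\eps,4/t\}$ forces $f(t)\le\ell_\eps$. This happens at most $15D_{\ell_\eps}$ times, which proves (ii).

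\paragraph{Memory and running time.}
Let $\ell$ be the top level in round $T$. If $\ell>\ell_*$, then its predecessor did not retire, so $2^{\ell/2+1}\le T$. Hence $\ell\le\max\{\ell_*,2\log_2T\}$. By \eqref{eq:D}, the dimensions of all levels sum to $O(\bar D)$. This gives the parameter count.

Each level stores the inverse of its regularized Gram matrix and the matrix $\sum_{s\in\cI_t}y_s\phi_s^\top$. To pass from $\cI_t$ to $\cI_{t+1}$, it adds round $t$, and it removes round $t-n$ unless it made a mistake in $[t-n,t]$. This takes at most two Sherman--Morrison updates and uses only the rounds $t-2n,\dots,t$.

While level $\ell$ is on top, the algorithm keeps a buffer of up to $4D_\ell$ recent rounds. The level stays on top for at least $5D_\ell$ rounds, so the buffer is full when level $2\ell$ starts. Since $4D_\ell>2n_{2\ell}$, it holds all the data that the new level needs. Initializing that level costs $O(D_\ell^3)$ operations, which we charge to the preceding $5D_\ell$ rounds. The first level starts from zero data. This proves (iii).
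\end{proof}

\section{Unknown instability complexity and output bound}

Modify Algorithm~\ref{alg:main} in three ways. Use $n_\ell=21\ell\lceil\log(\ell+2)\rceil$. Drop the condition $\ell_0\ge k$. In the final projection, replace $B_y$ by $Y_{t-1}=\max_{s<t}\|y_s\|$. The resulting algorithm has no inputs other than the data.

\begin{theorem}\label{thm:unknown}
On every $B_y$-controlled trajectory with $1\le B_y<\infty$, the modified algorithm has cumulative loss $O((m+p)B_y^2S\log S)$. Theorem~\ref{thm:main}(iii) holds for it with $\bar D=(m+p)(S+\log T)\log(S+\log T)$.
\end{theorem}

\begin{proof}
The new windows satisfy \eqref{eq:schedule}, and hence \eqref{eq:D}. Let $\ell_*$ be the least power of two with $\ell_*\ge\max\{\ell_0,k,\log_2\Gamma\}$. Then $\ell_*=O(S)$ and $D_{\ell_*}=O((m+p)S\log S)$. Lemma~\ref{lem:level}(b) applies to every $\ell\ge\ell_*$. The resource analysis is therefore unchanged, and so are the bounds of Cases 1 and 2 for the prediction before the final projection.

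The final projection is nonexpansive and moves $y_t$ by $Y_t-Y_{t-1}$. It thus adds at most $Y_t-Y_{t-1}$ to the error. Since $\sum_t(Y_t-Y_{t-1})^2\le B_y^2$, Cases 1 and 2 contribute $O(B_y^2)$. Case 3 contributes at most $15D_{\ell_*}\cdot4B_y^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:loss-lb}}\label{app:loss-lb}

\subsection{Realizing a transfer function}

\begin{lemma}\label{lem:real}
Let $G(z)=\sum_i\gamma_i/(1-\lambda_iz)$ be a finite sum with real Taylor coefficients, distinct nonzero $\lambda_i$, and nonzero $\gamma_i$. Suppose that exactly $k$ of the $\lambda_i$ have modulus in $(1,2\Lambda]$, that the others have modulus at most $r$, and that $\sum_i|\gamma_i|\le4\Lambda^2$. Then $G$ is the transfer function of a system in $\cC_k(\Lambda)$.
\end{lemma}

\begin{proof}
Take $A=\operatorname{diag}(\lambda_i)$, $B_i=|\gamma_i|^{1/2}$ and $C_i=\gamma_i|\gamma_i|^{-1/2}$. This system is normal and observable, and it satisfies the norm bounds. The pairs $(\lambda_i,\gamma_i)$ are closed under conjugation. The unitary change of basis $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\-\mathrm i&\mathrm i\end{smallmatrix}\right)$ on each conjugate pair makes the system real. The $k$ exploding eigenvalues are hard at every cutoff, and the others are not hard at cutoff $r$. So the instability complexity is $k$.
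\end{proof}

We call $\sum_i|\gamma_i|$ the \emph{weight} of $G$. For $g\in\R^P$ define
\begin{equation}\label{eq:Fg}
F_g(z)=\frac{\sum_{j<P}g_j(rz)^j}{1-(rz)^P}=\sum_{\omega^P=1}\frac{P^{-1}\sum_{j<P}g_j\omega^{-j}}{1-r\omega z}.
\end{equation}
Its modes have modulus $r$, and its weight is at most $\|g\|_1$. If $r^P\le1/2$ and $\|g\|_1\le1/2$, then $\|F_g\|_1\le1$. The same expansion shows that $(\Lambda z)^{k-1}/(1-(\Lambda z)^k)$ has weight $1$ and $k$ modes of modulus $\Lambda$.

\subsection{The hard instances}

\begin{proof}[Proof of Theorem~\ref{thm:loss-lb}]
For (ii), apply a unit impulse to $\pm(\Lambda z)^{k-1}/(1-(\Lambda z)^k)$, with a uniformly random sign. The outputs vanish before round $k$, and $y_k=\pm\Lambda^{k-1}$. The expected loss in that round is at least $\Lambda^{2(k-1)}$.

\paragraph{The trajectory.}
For (i), set
\[
\eta=\Lambda^{-k},\qquad L=\log\frac1{\eta\eps}\ge k\log2,\qquad N=\lfloor\tau L/48\rfloor,\qquad P=k+2N.
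\]
The estimates below hold for all sufficiently large $k$, uniformly in $\Lambda$ and $\eps$. In particular, $r\ge0.9$, $r^{-1}\le e^{2/\tau}$, $\eta\le r^k/4$ and $\tau r^N\le1/4$. For signs $\sigma_i\in\{\pm1\}$ define
\[
\xi(z)=\eps\sum_{i=N}^{2N-1}\sigma_iz^i,\qquad \bar y(z)=z^{k-1}(1+\xi(z)),\qquad u(z)=\eta-z\bar y(z).
\]
The coefficients of $u$ and $\bar y$ lie in $[-1,1]$, and $\deg u=P-1$. For every choice of signs, we construct a system in $\cC_k(\Lambda)$ for which $u$ is admissible and whose first $P$ outputs are those of $\bar y$.

\paragraph{The exploding modes.}
On $|z|\le r$ we have $|\xi|\le\eps\tau r^N\le\eps/4$. On $|z|=r$ this gives $|u+z^k|\le r^k/2$, and hence $|u|\ge r^k/2$. By Rouch\'e's theorem, $u$ has exactly $k$ zeros in $|z|<r$.

Each such zero satisfies $\zeta^k(1+\xi(\zeta))=\eta$. Thus $\frac45\eta\le|\zeta|^k\le\frac43\eta$, and so $1/(1.1\Lambda)\le|\zeta|\le0.6$. Cauchy's estimate gives $|\xi'(\zeta)|\le1$. Therefore
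\[
|\zeta u'(\zeta)|=|k\eta+\zeta^{k+1}\xi'(\zeta)|\ge k\eta/2,
\]
and the zeros are simple. The principal parts of $\bar y/u=\eta/(zu)-1/z$ at these zeros add up to
\[
H(z)=\sum_\zeta\frac{\gamma_\zeta}{1-z/\zeta},\qquad \gamma_\zeta=-\frac{\eta}{\zeta^2u'(\zeta)},\qquad 0<|\gamma_\zeta|\le\frac{2.2\Lambda}{k}.
\]
So $H$ has real Taylor coefficients, $k$ modes of modulus in $(1,2\Lambda]$, and weight at most $2.2\Lambda$.

\paragraph{The remainder.}
The function $\rho=\bar y/u-H$ is holomorphic on $|z|\le r$, and
\[
\rho(z)=\frac{\eta z^{k-1}\xi(z)}{u(z)(\eta-z^k)}+\Bigl[\frac{\eta}{z(\eta-z^k)}-\frac1z-H(z)\Bigr].
\]
The bracket is holomorphic on $|z|\ge r$ and vanishes at infinity. It therefore contributes nothing to Cauchy's integral over $|z|=r$ for the Taylor coefficient $\rho_j$, $j\ge0$. Bounding the first term on that circle gives
\[
|\rho_j|\le\eta\eps\,r^{-k-1-j}.
\]
Let $g_j=\rho_jr^{-j}$ for $0\le j<P$. Then $F_g\equiv\rho\pmod{z^P}$, and
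\[
\|g\|_1\le Pe^{-L}r^{-3P}\le P\exp\Bigl(-L+\frac{6k}\tau+\frac L4\Bigr)\le L^2e^{-L/2}\le\frac12.
\]
By Lemma~\ref{lem:real}, $G=H+F_g$ is realized in $\cC_k(\Lambda)$. Its output $y=Gu$ agrees with $\bar y$ modulo $z^P$. Since $u$ vanishes at the poles of $H$, the product $Hu$ is a polynomial of degree less than $P$. All later outputs are thus coefficients of $F_gu$, and they are bounded by $\|F_g\|_1\le1$. Hence $u$ is admissible.

\paragraph{The errors.}
Draw the signs independently and uniformly, and delay the input by $t_0$ rounds. The output in round $t_0+k+i$ is $\eps\sigma_i$, for $N\le i<2N$. This sign enters the input only one round later, so it is independent of everything the learner has seen when it predicts. The error is at least $\eps$ with probability at least $1/2$. The expected number of such errors is at least $N/2\ge\tau L/100$, and some fixed choice of signs attains this bound.
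\end{proof}

\section{Proof of Theorem~\ref{thm:filter-lb}}\label{app:filter-lb}

\begin{proof}
Set
\[
L=k+\log T,\quad R=e^{\kappa L},\quad \eta=2^{-k},\quad N=\lfloor\tau L/1000\rfloor,\quad \delta=5T^{-1/4},\quad \beta=\frac1{220\kappa}.
\]
The estimates below hold when $k$ is large in terms of $\kappa$, uniformly in $T\ge k^2$. In particular, $r\ge0.9$, $r^{-1}\le e^{2/\tau}$ and $r^N\le1/2$. For $g\in\R^N$ with $\|g\|_1\le1/2$, take $F_g$ from \eqref{eq:Fg} with $P=N$, and let
\[
G_g(z)=\frac{z^{k-1}}{\eta-z^k}+F_g(z).
\]
The first term equals $2(2z)^{k-1}/(1-(2z)^k)$. By Lemma~\ref{lem:real}, $G_g$ is realized in $\cC_k(2)$.

\paragraph{Reduction to finitely many predictors.}
Let $v$ have independent uniform entries in $\{\pm1/3\}$, and set $u=(\eta-z^k)v$. Then $|u_t|\le2/3$ and $y=z^{k-1}v+F_gu$, so $u$ is admissible. The error sequence of a predictor of mass $R$ has the form $ay-bu$, where $a_0=1$ and $\|a\|_1+\|b\|_1\le1+R$. It equals $dv$, where
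\[
d=az^{k-1}+(aF_g-b)(\eta-z^k),\qquad \|d\|_1\le3(1+R).
\]
The expected loss is $\frac19\sum_{j<T}(T-j)d_j^2$. By hypothesis, some predictor therefore has $\sum_{j\le T/2}d_j^2\le18T^{-1/2}$.

Fix a net of the coefficient ball with $\ell_1$ mesh $T^{-1/4}/4$ and at most $(1+8RT^{1/4})^q\le e^{2\kappa Lq}$ points. Rounding to the net changes $d$ by at most $\frac34T^{-1/4}$ in $\ell_1$. So every $g$ with $\|g\|_1\le1/2$ is \emph{served} by some net point, meaning that $\sum_{j\le T/2}d_j^2\le\delta^2$. Since $T\ge k^2$, we also have
\begin{equation}\label{eq:tail}
\sum_{j>T/2}|d_j|r^j\le3(1+R)e^{-T/(2\tau)}\le2^{-k}\delta.
\end{equation}
When $g$ is served, $d$ thus has $L^2$ norm at most $2\delta$ for the uniform probability measure on $|z|=r$. Now fix a net point $(a,b)$ that serves at least one $g$.

\paragraph{The output filter is large.}
If $\zeta^k=\eta$, then $a(\zeta)=\zeta^{1-k}d(\zeta)$. Averaging over these $k$ points gives
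\[
\Bigl|\sum_{i\ge0}a_{ik}\eta^i\Bigr|=\Bigl|\sum_{i\ge0}d_{k-1+ik}\,\eta^i\Bigr|\le3\delta\le\frac12.
\]
Here the indices $j=k-1+ik\le T/2$ contribute at most $2\delta$. The others contribute at most $\delta$, by \eqref{eq:tail} and $\eta^i\le2^kr^j$.

Let $\mu=\max_{|z|=3/4}|a(z)|$. Since $a_0=1$, Cauchy's estimate gives
\[
\frac12\le\sum_{i\ge1}|a_{ik}|\eta^i\le\mu\sum_{i\ge1}(2/3)^{ik}\le2\mu(2/3)^k.
\]
Hence $\log(\mu/\delta)\ge L/5$. The function $\log|a/\delta|$ is subharmonic. The Poisson kernel of the circle $|z|=r$ at a point of modulus $3/4$ is at most $11$. So the mean of $\log^+|a/\delta|$ on $|z|=r$ is at least $L/55$, while its maximum is at most $2\kappa L$. It follows that the set
\[
E=\{\theta\in[0,2\pi):|a(re^{\mathrm i\theta})|\ge\delta e^{L/110}\}
\]
has normalized measure at least $\beta$.

\paragraph{One predictor serves few systems.}
Use the coordinates $x_j=r^{2j}g_j$, and define a quadratic form on $\R^N$ by
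\[
\Phi(x)=\frac1{2\pi}\int_E\Bigl|\sum_{j<N}x_je^{\mathrm ij\theta}\Bigr|^2\,\mathrm d\theta.
\]
Its eigenvalues lie in $[0,1]$, and its trace is at least $\beta N$. So at least $\beta N/2$ eigenvalues are at least $\beta/2$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding eigenvectors.

Suppose that the net point serves both $g$ and $g'$. Then $a(F_g-F_{g'})(\eta-z^k)$ has $L^2$ norm at most $4\delta$ on $|z|=r$. On this circle, $|\eta-z^k|\ge r^k/2$ and $|1-(rz)^N|\le2$. Therefore $\Phi(x-x')^{1/2}\le16r^{-k}e^{-L/110}$. Since $r^{-k}\le e^{2L/\tau}$, we get
\begin{equation}\label{eq:thin}
\|\Pi(x-x')\|\le16\sqrt{2/\beta}\;r^{-k}e^{-L/110}\le e^{-L/120}.
\end{equation}

\paragraph{Counting.}
Draw $x\sim\mathcal N(0,s^2I_N)$, where
\[
s=\frac{r^{2N}}{4N}\ge\frac{e^{-L/250}}{4N}\ge e^{-L/240}.
\]
Then $\mathbb E\|g\|_1\le1/4$, so $\|g\|_1\le1/2$ with probability at least $1/2$. By \eqref{eq:thin}, being served by a given net point confines at least $\beta N/2$ independent $\mathcal N(0,s^2)$ coordinates to fixed intervals of length $2e^{-L/120}$. Each interval has probability at most $e^{-L/240}$. A union bound over the net gives
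\[
\tfrac12\le e^{2\kappa Lq}\,e^{-\beta NL/480}.
\]
Thus $q\ge\beta N/(960\kappa)-1\ge c_0\kappa^{-2}\tau L$ for an absolute constant $c_0>0$.
\end{proof}

\end{document}
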